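# Conditions for Convex and Connected Credible Sets for the Multidimensional Mean under a Dirichlet Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown distribution $F$ on $\mathbb R^d$ and that their convex hull $K_n$ has nonempty interior. Give $F$ a Dirichlet prior whose shape measure $\alpha$ has total mass $\alpha^\star$ and a finite logarithmic moment. Choudhuri (1998) proved that in the limiting case $\alpha=0$, the Bayesian bootstrap, the posterior density of the mean is logconcave.

We show that the posterior density has the stronger property of $1/(n+\alpha^\star-d-1)$-concavity for every $\alpha$ concentrated on $K_n$, atomic or not. More precisely, this property holds if and only if the support of $\alpha+\sum\delta_{X_i}$ spans a polytope each of whose vertices has mass at least one. For $d\ge2$, the same condition is necessary and sufficient for all high density credible sets to be convex after one further observation, wherever it falls.

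Convexity can therefore fail when the prior has mass outside $K_n$. If that mass is at most $1/4$, we prove that all high density credible sets are still contractible, and in particular connected. The constant does not depend on the dimension, the sample size or the location of the mass.

# Chapter 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from an unknown distribution $F$ on $\mathbb R^d$. We want a set estimate of
$$\mu(F)=\int x\,dF(x).$$
Under a Dirichlet prior $D_\alpha$, the posterior of $F$ is $D_{\beta_n}$, where
$$\beta_n=\alpha+\sum_{i=1}^n\delta_{X_i}$$
(Ferguson 1973). The choice $\alpha=0$ gives the Bayesian bootstrap (BB) of Rubin (1981). If $\mu(F)$ has posterior density $f$, the *high density credible sets* are the nonempty sets $\{f>c\}$, $c>0$. They have the least volume for their coverage. One would also like them to be convex, or at least connected.

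Write $K_n$ for the convex hull of the sample, and call the sample *nonsingular* if $K_n$ has nonempty interior. Choudhuri (1998, Theorem 2.2) proved that for a nonsingular sample the BB density is logconcave, so that its credible sets are convex. The proof uses the logconcavity of the BB weights. That argument is unavailable once $\beta_n$ has a diffuse part or an atom of mass less than one, since some of the weights are then not logconcave.

This paper extends the theorem to proper priors. Let the sample be nonsingular, let $\alpha$ have a finite logarithmic moment, and put $\alpha^\star=\alpha(\mathbb R^d)$.

1. If $\alpha(K_n^c)=0$, the posterior density is $1/(n+\alpha^\star-d-1)$-concave, hence logconcave. Theorem 3.1 gives a necessary and sufficient condition for this degree of concavity. The exponent cannot be increased in general.
2. For $d\ge2$ and $n\ge d+2$, we determine all Dirichlet priors whose credible sets are convex at every level for every nonsingular sample of size $n$ (Corollary 3.1).
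3. If $\alpha(K_n^c)\le1/4$, every high density credible set is contractible (Theorem 3.2). The prior may have unbounded support and heavy tails. For data from a distribution with full support, this condition holds almost surely for all large $n$, for each fixed prior.

We do not claim that $1/4$ is optimal, and we do not settle the case of larger outside mass.

Chapter 2 reviews the facts we use and the earlier work. Section 3.1 treats convexity and Section 3.2 treats contractibility. Section 3.3 covers singular data and linear functionals.

# Chapter 2. Dirichlet Means and Their Shape: A Review

## 2.1 Dirichlet priors and the gamma representation

A *shape measure* is a finite measure $\beta$ on $\mathbb R^d$ with $\int\log(1+\|u\|)\,\beta(du)<\infty$. For $\beta\neq0$ this is the condition for $\mu(F)$ to exist almost surely under $D_\beta$ (Feigin and Tweedie 1989). We denote this random mean by $M_\beta$ and its law by $\Lambda_\beta$.

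Let $\theta$ be the total mass of $\beta$ and $K_\beta$ the closed convex hull of its support. A measure is *nonsingular* if it is not concentrated on a hyperplane. We write $\hat u=(1,u)$, and $T_a$ for a gamma variable with shape $a$ and scale one, independent of the other variables in the same expression.

RESULT 2.1. (*Ferguson 1973; see also James, Roynette and Yor 2008*) Let $\gamma$ be a gamma process with shape measure $\beta\ne0$, and let $Z_\beta=\int\hat u\,\gamma(du)\in\mathbb R^{d+1}$. Then
$$Z_\beta\overset d=T_\theta\hat M_\beta,\qquad Z_{\beta+\beta'}\overset d=Z_\beta+Z_{\beta'},\tag{2.1}$$
with independent summands. For an affine function $\chi$ with $\sup_{K_\beta}\chi<1$,
$$\mathbb E\exp\int\chi\,d\gamma=\exp\Big\{-\int\log(1-\chi)\,d\beta\Big\}.\tag{2.2}$$
The left side is infinite if $\beta\{\chi\ge1\}>0$.

If $\beta$ is nonsingular, then $Z_\beta$ and $M_\beta$ have densities. To see this, take $d+1$ disjoint closed balls $B_j$ of positive mass such that any choice of one point from each is affinely independent. By (2.1), $Z_\beta$ has an independent summand $\sum T_{\beta(B_j)}\hat M_j$ with $M_j\in B_j$, and this has a density given the $M_j$. The densities $p$ of $Z_\beta$ and $f$ of $M_\beta$ are related by
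$$p(s,y)=\Gamma(\theta)^{-1}s^{k}e^{-s}f(y/s),\qquad s>0,\quad k=\theta-d-1.\tag{2.3}$$

## 2.2 Logconcavity

A function $f$ is *quasiconcave* if all the sets $\{f\ge c\}$ are convex. Following Choudhuri, we call a probability *strongly unimodal* if it has a quasiconcave Lebesgue density.

DEFINITION 2.1. For $k>0$, a density $f$ is *$1/k$-concave* if it vanishes outside an open convex set on which $f^{1/k}$ is positive and concave. For $k=0$ the term means that $f$ is uniform on an open convex set.

Such a density is logconcave, and a logconcave density is quasiconcave.

RESULT 2.2. (*Prékopa 1973; Borell 1975; see Dharmadhikari and Joag-Dev 1988*) Logconcave probabilities are preserved by products, affine maps, convolutions and weak limits. A nonsingular probability is logconcave if and only if it has a logconcave density. Such a density is continuous in the interior of its support and is bounded by $Ce^{-c\|x\|}$ for some $c,C>0$.

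## 2.3 Earlier results on shape

When $\beta$ is a nonsingular finite sum of atoms, *all* of mass at least one, the Dirichlet weights are logconcave. Choudhuri's Corollary 2.1 then gives logconcavity of $\Lambda_\beta$. The theorems on marginals of Borell (1975) and Brascamp and Lieb (1976) sharpen this to $1/(\theta-d-1)$-concavity, so the exponent is classical in that case. For the BB it is Brunn's theorem for sections of a simplex (compare Curry and Schoenberg 1966).

For general $\beta$, exact formulas for $\Lambda_\beta$ are given by Cifarelli and Regazzini (1990) and by Regazzini, Guglielmi and Di Nunno (2002). Hjort and Ongaro (2005) study choices of $\beta$ that give symmetric or unimodal means.

On the line, sums of gamma variables are unimodal by Yamazato (1978). Yamazato (1982) gives sufficient conditions for logconcavity of infinitely divisible laws, and Gaunt and Ouimet (2026) give criteria for sums and differences of two gamma variables. We know of no earlier result of the type of Theorem 3.1 or 3.2 for multidimensional posteriors under general priors.

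Our proofs draw on three earlier ideas. Monotonicity can replace logconcavity of a product measure in Brunn–Minkowski inequalities (Livshyts, Marsiglietti, Nayar and Zvavitch 2017; Ritoré and Yepes Nicolás 2018), and Lemma 3.2 is in that spirit. Lemma 3.1 is a weighted form of the one-dimensional Brascamp–Lieb variance inequality. Lemma 3.5 compares integrals of a logconcave function along different rays, as in Ball (1988). Langharst (2026) extended Ball's theorem to negative exponents when the function is maximal at the common origin of the rays. That assumption is not available in our setting.

# Chapter 3. The Posterior Distribution and Credible Sets for the Mean Functional

## 3.1 Convex credible sets

DEFINITION 3.1. A nonzero shape measure $\beta$ is *anchored* if $K_\beta$ is a bounded polytope and $\beta\{v\}\ge1$ for each of its vertices $v$.

Nothing is required of the mass away from the vertices. In particular, $\beta_n$ is anchored whenever $\alpha(K_n^c)=0$.

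THEOREM 3.1. *Let $\beta$ be a nonsingular shape measure on $\mathbb R^d$ with total mass $\theta$, and put $k=\theta-d-1$. The following are equivalent.*

(i) *$\beta$ is anchored.*

(ii) *$k\ge0$ and $\Lambda_\beta$ has a $1/k$-concave density.*

(iii) *The law of $Z_\beta$ is logconcave.*

*If $d\ge2$ and $\theta>d$, they are also equivalent to*

(iv) *$\Lambda_{\beta+\delta_x}$ is strongly unimodal for every $x\in\mathbb R^d$.*

Choudhuri's theorem follows on taking $\beta=\sum\delta_{X_i}$. The condition $\theta>d$ always holds for the posterior from a nonsingular sample.

To prove sufficiency, we start from unit atoms at the vertices and add the remaining mass in portions of size $a\le1$. By (2.1), each portion adds to $Z_\beta$ a vector of the form $T_aY$. We first compute the effect of such an addition on a smooth density.

Call an integrable function $q=e^{-V}$ on $\mathbb R^m$ *regular* if $V$ is smooth and convex, $\nabla^2V$ is bounded, and $q$ and each of its derivatives are bounded. Let $\phi_\varepsilon$ be the $N(0,\varepsilon I)$ density. If $q_0$ is a positive multiple of a logconcave density, then $q_0*\phi_\varepsilon$ is regular. Indeed, $\nabla^2V\le I/\varepsilon$ because $e^{\|x\|^2/2\varepsilon}(q_0*\phi_\varepsilon)(x)$ is a Laplace transform, and so is logconvex.

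Let $q$ be regular, let $Y$ be any random vector in $\mathbb R^m$, and put
$$p(x)=\mathbb E\,q(x-T_aY).\tag{3.1}$$
Fix $x$ and a unit vector $e$. For each value $y$ of $Y$ define, for $t>0$,
$$\begin{aligned}
U(t)&=t+V(x-ty),&\omega(t)&=t^{a-1}e^{-U(t)},\\
\psi(t)&=\partial_eV(x-ty)-\partial_eV(x),\quad&\rho(t)&=\partial_e^2V(x-ty).
\end{aligned}\tag{3.2}$$
The Cauchy–Schwarz inequality for the form $\nabla^2V$ gives
$$\psi'^2\le\rho\,U''.\tag{3.3}$$

Let $\nu$ be the probability on pairs $(t,y)$ proportional to $\omega(t)\,dt\,P(Y\in dy)$. Regularity allows differentiation under the expectation in (3.1), which yields
$$\partial_e^2\log p(x)=\operatorname{Var}_\nu(\psi)-\mathbb E_\nu\rho\le\frac1{\Gamma(a)p(x)}\,\mathbb E\int_0^\infty(\psi^2-\rho)\,\omega\,dt.\tag{3.4}$$
Here we used that the constant subtracted in $\psi$ is the same for every $y$. Thus the sign of (3.4) can be examined one ray at a time.

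LEMMA 3.1. *Let $0<a\le1$ and $b=1-a$. On $[0,\infty)$, let $U$ be smooth and convex with $U(t)\to\infty$, let $\psi$ be smooth, and let $\rho\ge0$ be bounded and continuous. Assume (3.3), and put $\omega=t^{a-1}e^{-U}$. Suppose that $t_0\ge0$ satisfies either $U'(t_0)>0$ or $U'(t_0)=0<U''(t_0)$. Then*
$$\int_{t_0}^\infty\big(\psi-\psi(t_0)\big)^2\Big(1+\frac b{tU'}\Big)\omega\,dt\le\int_{t_0}^\infty\rho\,\omega\,dt.$$

PROOF: Put $\tilde\psi=\psi-\psi(t_0)$. By (3.3), $\rho+\kappa^2U''\ge2\kappa\psi'$ for every real $\kappa$. Taking $\kappa=\tilde\psi/U'$ gives
$$\rho\ge(\tilde\psi^2/U')'\qquad\text{on }(t_0,\infty).$$
Multiply by $\omega$ and integrate by parts over $[t_1,t_2]\subset(t_0,\infty)$, using $\omega'=-(U'+b/t)\omega$. The boundary term at $t_2$ is nonnegative and can be dropped. The term at $t_1$ is $O((t_1-t_0)\omega(t_1))$, which tends to zero as $t_1\downarrow t_0$. Finally let $t_2\to\infty$. □

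LEMMA 3.2. *Let $Z$ have a logconcave density $q$ on $\mathbb R^m$, and let $Y$ be independent of $Z$. Suppose that for almost every value $y$ of $Y$, the distribution $q+\partial_yq$ is a nonnegative measure. Then $Z+T_aY$ is logconcave for $0<a\le1$.*

PROOF: Write $q_\varepsilon=q*\phi_\varepsilon=e^{-V}$. The function $q_\varepsilon+\partial_yq_\varepsilon$ is the convolution of $\phi_\varepsilon$ with a nonnegative measure, and it has integral one. It is therefore strictly positive. In the notation (3.2), this says that $U'(0)=1-\partial_yV(x)>0$.

Lemma 3.1 with $t_0=0$ shows that the right side of (3.4) is nonpositive for all $x$ and $e$. Hence the density $\mathbb E q_\varepsilon(\cdot-T_aY)$ is logconcave. Let $\varepsilon\to0$ and use Result 2.2. □

LEMMA 3.3. *Let $h$ be a density on $\mathbb R^m$, let $k>0$, and put $G(s,y)=s^kh(y/s)$. If $G$ agrees almost everywhere on $\{0<s<1\}$ with a quasiconcave function with values in $[0,\infty]$, then $h$ has a $1/k$-concave version.*

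PROOF: Let $H$ be that function. Then $\liminf_j j^kH(z/j)$ is a quasiconcave version of $G$ on all of $\{s>0\}$. So $\{G>1\}$, which has positive measure, differs by a null set from an open convex set $Q$. By homogeneity, $\{G>r^k\}$ differs by a null set from $rQ$. The sets $rQ$ are open and convex, so they decrease as $r$ increases.

On the open convex cone $O=\bigcup_{r>0}rQ$ define
$$N(z)=\sup\{r:z\in rQ\},$$
and put $N=0$ elsewhere. Then $N^k=G$ almost everywhere. On $O$, the function $N$ is homogeneous of degree one, and it is superadditive because $rQ+r'Q=(r+r')Q$. It is finite, since $N(z)=\infty$ would force $N=\infty$ on $z+O$. Thus $N$ is concave on $O$, and $h=N(1,\cdot)^k$ almost everywhere. □

LEMMA 3.4. *A nonzero shape measure $\beta$ is anchored if and only if every nonzero linear functional $\ell$ satisfies*
$$\ell^\star:=\sup_{K_\beta}\ell<\infty\qquad\text{and}\qquad\beta\{\ell=\ell^\star\}\ge1.\tag{3.5}$$

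PROOF: A linear functional on a polytope attains its maximum at a vertex, which gives necessity. Conversely, (3.5) makes $K_\beta$ compact and gives each exposed point mass at least one. There are thus finitely many exposed points. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points, so $\beta$ is anchored. □

**Proof of Theorem 3.1.**

*(i) implies (iii).* Let $v_1,\dots,v_r$ be the vertices of $K_\beta$. Write
$$\beta=\sum_{i=1}^r\delta_{v_i}+\eta_1+\dots+\eta_N,$$
where $N\ge0$ and each $\eta_j$ is concentrated on $K_\beta$ with mass $a_j\in(0,1]$. The vector $Z$ belonging to $\sum\delta_{v_i}$ is a nonsingular linear image of independent exponential variables. It therefore has a logconcave density.

Suppose that $Z$ has a logconcave density $q$ after $\eta_1,\dots,\eta_{j-1}$ have been added. For each $i$ we can write $Z=Z'+T_1\hat v_i$ with independent summands. Taking Fourier transforms shows that $q+\partial_{\hat v_i}q$ is the law of $Z'$. Taking convex combinations, $q+\partial_{\hat u}q$ is a nonnegative measure for every $u\in K_\beta$.

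Now $Z_{\eta_j}\overset d=T_{a_j}\hat M_{\eta_j}$ and $M_{\eta_j}\in K_\beta$. By Lemma 3.2, adding $\eta_j$ preserves logconcavity. Induction gives (iii).

*(iii) implies (i).* Fix $\ell\ne0$. The variable $\int\ell\,d\gamma$ is logconcave, so it has a finite exponential moment of some positive order. By the last statement of Result 2.1, $\ell^\star<\infty$.

Put $\chi=1+\ell-\ell^\star$, $S=\int\chi\,d\gamma$ and $m(t)=\mathbb Ee^{tS}$. By Result 2.1, $m(t)$ is finite for $0<t<1$ and infinite for $t>1$. The variable $S$ is a nondegenerate linear function of $Z_\beta$, so it has a logconcave density $g$.

The logconcave function $e^yg(y)$ must be nondecreasing. Otherwise it would decay at least exponentially as $y\to\infty$, and $m(t)$ would be finite for some $t>1$. Consequently
$$m(t)\ge\frac c{1-t}$$
for some $c>0$ and all $t<1$ close to one. On the other hand, (2.2) gives
$$m(t)\le\varepsilon^{-\theta}(1-t)^{-\beta\{\chi>1-\varepsilon\}},\qquad 0<t,\varepsilon<1.$$
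Letting $t\uparrow1$ shows that $\beta\{\chi>1-\varepsilon\}\ge1$. Letting $\varepsilon\downarrow0$ gives (3.5), and Lemma 3.4 applies.

*(ii) is equivalent to (iii).* If (ii) holds with $k>0$, then $sf^{1/k}(y/s)$ is concave on a convex cone, so (2.3) is logconcave. The case $k=0$ is immediate.

Conversely, assume (iii). The interior $O$ of the support of $Z_\beta$ is a convex cone. By (2.3), the continuous version of $G=e^sp$ on $O$ is logconcave and homogeneous of degree $k$. Restriction to a ray gives $k\ge0$. If $k>0$, Lemma 3.3 gives (ii).

If $k=0$, then $G(z+w)\ge G(z)^{1-t}G(w)^t$ for $z,w\in O$ and $0<t<1$. Hence $G(z+w)\ge G(z)$. Given $z\in O$, every point of $O$ has the form $\varepsilon z+w$ with $\varepsilon>0$ and $w\in O$. So $G$ is constant on $O$, which is (ii).

*(i) implies (iv).* If $\beta$ is anchored, so is $\beta+\delta_x$. Apply (ii) to that measure.

*(iv) implies (i).* Fix $\ell\ne0$. Since $d\ge2$, we can choose coordinates in which $\ell$ does not depend on the last coordinate. Write $M_\beta=(M',M'')\in\mathbb R^{d-1}\times\mathbb R$. Then $M'$ has law $\Lambda_{\beta'}$, where $\beta'$ is the projection of $\beta$ on $\mathbb R^{d-1}$. Let $h$ be its density.

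Take $x=(0,\dots,0,R)$ with $R>0$. By (2.1),
$$M_{\beta+\delta_x}\overset d=BM_\beta+(1-B)x,$$
where $B$ is Beta$(\theta,1)$ and independent of $M_\beta$. The affine bijection $(x',x'')\mapsto(1-x''/R,\,x')$ takes this vector to
$$\zeta_R=\big(B(1-M''/R),\;BM'\big).$$
By (iv), $\zeta_R$ has a quasiconcave density.

Put $\zeta=(B,BM')$. Given $M''$, the vector $\zeta$ has a density, and $\zeta_R$ is obtained by multiplying its first coordinate by a constant that tends to one as $R\to\infty$. The conditional densities therefore converge in $L^1$. By dominated convergence, so do the unconditional ones. Taking the lower limit along a subsequence that converges almost everywhere, we see that $\zeta$ has a quasiconcave density.

This density is a version of $\theta s^{\theta-d}h(y/s)$ on $\{0<s<1\}$. By Lemma 3.3, $h$ has a $1/(\theta-d)$-concave version. This is condition (ii) for the nonsingular measure $\beta'$ in dimension $d-1$. So $\beta'$ is anchored, and (3.5) holds for $\beta$ and $\ell$. As $\ell$ was arbitrary, $\beta$ is anchored. □

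COROLLARY 3.1. *Let $\alpha$ be a shape measure.*

(a) *If the sample is nonsingular and $\alpha(K_n^c)=0$, the posterior of $\mu(F)$ has a $1/(n+\alpha^\star-d-1)$-concave density.*

(b) *Fix $d\ge2$ and $n\ge d+2$. The posterior is strongly unimodal for every nonsingular sample of size $n$ if and only if $\alpha=0$ or $\alpha$ is anchored.*

PROOF: In (a), and in the sufficiency part of (b), $\beta_n$ is anchored. Suppose that $\alpha\ne0$ is not anchored, and let $\ell$ violate (3.5) for $\alpha$. Place a nonsingular sample of size $n-1$ in $\{\ell<\sup_{K_\alpha}\ell\}$. Then $\ell$ also violates (3.5) for $\beta_{n-1}$. By Theorem 3.1, some choice of $X_n$ gives a posterior that is not strongly unimodal. □

The next proposition shows that the exponent is sharp. It applies, for example, when the data are in general position and $\alpha$ is concentrated on the interior of $K_n$.

PROPOSITION 3.1. *Let $\beta$ be nonsingular and anchored, and suppose that some facet of $K_\beta$ has mass exactly $d$. Then $\Lambda_\beta$ has no $1/k'$-concave density with $0<k'<\theta-d-1$.*

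PROOF: Let $\chi$ be a nonconstant affine function that is nonnegative on $K_\beta$ and vanishes on that facet. The support of $\Lambda_\beta$ is $K_\beta$, because the random weights of the vertices can approach any probability vector.

A $1/k'$-concave density satisfies $f\ge c\chi^{k'}$ inside the pyramid joining the facet to an interior point. Hence $P(\chi(M_\beta)\le\varepsilon)\ge c'\varepsilon^{k'+1}$ for small $\varepsilon$.

On the other hand, $\chi(M_\beta)\ge\eta F\{\chi>\eta\}$, and for small $\eta>0$ the variable $F\{\chi>\eta\}$ has a beta law with first parameter $\beta\{\chi>\eta\}$. So the same probability is at most $C_\eta\varepsilon^{\beta\{\chi>\eta\}}$. It follows that $k'+1\ge\beta\{\chi>\eta\}$, and the right side tends to $\theta-d$ as $\eta\downarrow0$. □

## 3.2 Prior mass outside the convex hull of the data

A prior with unbounded support never gives an anchored posterior. The next theorem allows such priors.

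THEOREM 3.2. *Let $\beta=\beta_0+\beta_1$ be a sum of shape measures on $\mathbb R^d$, where $\beta_0$ is nonsingular and anchored and $\beta_1$ has total mass at most $1/4$. Then $\Lambda_\beta$ has a bounded lower semicontinuous density $f$ such that every nonempty set $\{f>c\}$, $c>0$, is contractible.*

*In particular, this holds for the posterior from a nonsingular sample whenever $\alpha(K_n^c)\le1/4$.*

The second statement follows from the first by taking $\beta_1$ to be the restriction of $\alpha$ to $K_n^c$. For $d\ge2$, "contractible" cannot be replaced by "convex": a prior with $0<\alpha^\star\le1/4$ is not anchored, so Corollary 3.1(b) applies to it.

The condition $U'(0)>0$ used in Lemma 3.2 can now fail. We show that at a *critical point* of (3.1) an averaged form of it holds on every ray. We then show that this averaged form is enough when $a=1/4$.

LEMMA 3.5. *Let $q$ be regular, let $0<a<1$, and let $x$ be a critical point of the function $p$ in (3.1). Then, in the notation (3.2), for every $y\in\mathbb R^m$,*
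$$\int_0^\infty U'\omega\,dt\ge0.\tag{3.6}$$

PROOF: Define a smooth convex function on $\mathbb R\times\mathbb R^m$ by
$$W(w_0,w')=w_0+V(x-w')-V(x).$$
We have $W(0)=0$, and $W(w)\ge c\|w\|-C$ on the half-space $\mathcal H=\{w_0\ge0\}$. For nonzero $u,v\in\mathcal H$ put
$$h_v(t)=e^{-W(tv)},\qquad J(v,u)=\int_0^\infty t^{a-1}h_v(t)\,\langle\nabla W(tv),u\rangle\,dt,\qquad j(v)=J(v,v).$$
Multiplying $u$ or $v$ by a positive number does not change the sign of $J(v,u)$. Inequality (3.6) says that $j((1,y))\ge0$. Since $\nabla p(x)=0$, we have, for $u=(u_0,u')\in\mathcal H$,
$$\mathbb E\,J((1,Y),u)=\Gamma(a)e^{V(x)}\{u_0p(x)+\partial_{u'}p(x)\}\ge0.\tag{3.7}$$

We first normalize the rays. The function
$$\tau_v(t)=\int_t^\infty h_v(r)\,\frac{dr}r$$
is a decreasing diffeomorphism of $(0,\infty)$. As $t\downarrow0$, $\tau_v(t)=-\log t+C_v+O(t)$, where
$$C_v=\int_0^1(h_v-1)\frac{dr}r+\int_1^\infty h_v\frac{dr}r.$$
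This constant is continuous in $v$, and $C_{rv}=C_v-\log r$. Hence
$$\Sigma=\{v\in\mathcal H\setminus\{0\}:C_v=0\}$$
is compact and meets each ray of $\mathcal H$ once. We claim that
$$(1-a)J(v,u)\le j(u)-a\,j(v),\qquad u,v\in\Sigma.\tag{3.8}$$

Define $s=s(t)$ by $\tau_u(s)=\tau_v(t)$. Then $s=t+O(t^2)$ near zero, and
$$\sigma:=\frac{ts'}s=\frac{h_v(t)}{h_u(s)}.$$
Write $D=t\langle\nabla W(tv),v\rangle$. By convexity,
$$s\langle\nabla W(tv),u\rangle\le W(su)-W(tv)+D=\log\sigma+D\le\sigma-1+D.$$
Also $(t^ah_v/s)'=(a-D-\sigma)\,t^{a-1}h_v/s$. Therefore
$$t^{a-1}h_v\langle\nabla W(tv),u\rangle\le-\Big(\frac{t^ah_v}s\Big)'-(1-a)\frac{t^{a-1}h_v}s.\tag{3.9}$$

The weighted arithmetic–geometric mean inequality gives $s^{a-1}\le(1-a)t^a/s+a\,t^{a-1}$. Multiplying by $h_v(t)/t=h_u(s)s'/s$, we get
$$(1-a)\frac{t^{a-1}h_v}s\ge s^{a-2}h_u(s)s'-a\,t^{a-2}h_v.$$
Insert this in (3.9) and integrate over $(\delta,\infty)$. The boundary term at infinity is nonpositive, so
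$$\int_\delta^\infty t^{a-1}h_v\langle\nabla W(tv),u\rangle\,dt\le\frac{\delta^ah_v(\delta)}{s(\delta)}-\int_{s(\delta)}^\infty r^{a-2}h_u\,dr+a\int_\delta^\infty t^{a-2}h_v\,dt.$$

The first term on the right is $\delta^{a-1}+O(\delta^a)$. Integration by parts gives
$$(1-a)\int_\delta^\infty t^{a-2}h_v\,dt=\delta^{a-1}-j(v)+O(\delta^a).$$
The same expansion holds for the integral involving $u$, because $s(\delta)^{a-1}=\delta^{a-1}+O(\delta^a)$. The terms in $\delta^{a-1}$ cancel, and letting $\delta\downarrow0$ proves (3.8).

Now let $u$ minimize the continuous function $j$ on $\Sigma$. By (3.8), $J(v,u)\le j(u)$ for all $v\in\Sigma$. If $j(u)<0$, then $J(v,u)<0$ for every nonzero $v\in\mathcal H$, contrary to (3.7). Thus $j\ge0$ on $\Sigma$, and hence on every ray. □

LEMMA 3.6. *Let $U,\psi,\rho,\omega$ be as in Lemma 3.1, with $a=1/4$. Assume also that $U''>0$, $\rho>0$, $\psi(0)=0$, and that (3.6) holds. Then*
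$$\int_0^\infty\psi^2\omega\,dt<\int_0^\infty\rho\,\omega\,dt.$$

PROOF: Here $b=3/4$. If $U'(0)\ge0$, apply Lemma 3.1 with $t_0=0$. The inequality is strict because $b>0$ and $\rho>0$.

Assume now that $U'(0)<0$. After rescaling $t$ and adding a constant to $U$, we may suppose that $U$ attains its minimum at $1$ and that $U(1)=0$. Put $h=e^{-U}\le1$ and
$$A=\int_1^\infty\omega,\qquad B=\int_1^\infty h,\qquad R=\int_1^\infty U'\omega,\qquad\Omega(t)=\int_0^t\omega.$$
Hypothesis (3.6) becomes
$$\int_0^1U''\,\Omega\,dt=\int_0^1t^{a-1}h'\,dt\le R.\tag{3.10}$$

STEP 1. *We have $R\le1$ and $R(1+A)\le3/2$.*

The function $U'$ increases and $t^{a-1}$ decreases. Chebyshev's integral inequality for the measure $h\,dt$ on $[1,\infty)$ gives
$$RB\le A\int_1^\infty U'h=A.$$
Since $A\le B$, we get $R\le1$. Since $h\le1$, we also have $A\le\int_1^{1+B}t^{-3/4}dt$. With $r=A/4$ this reads $B\ge(1+r)^4-1$, so
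$$R(1+A)\le\frac{4(1+4r)}{4+6r+4r^2+r^3}.$$
The right side is at most $3/2$ if and only if $3r^3+2(2r-1)(3r-2)\ge0$. The second summand is negative only for $1/2<r<2/3$. There it is at least $-1/12$, while $3r^3>3/8$.

STEP 2. *We have $h\ge e^{-1/3}$ on $[0,1]$.*

By convexity, $U(t)\le(1-t)U(0)$ on $[0,1]$, so $h(t)\ge h(0)(1+tU(0))$. Using (3.10), Step 1 and integration by parts,
$$1\ge1-h(0)+b\int_0^1t^{a-2}\{h(t)-h(0)\}\,dt\ge1-h(0)+\frac ba\,h(0)U(0).$$
Hence $U(0)\le a/b=1/3$, and $U$ decreases on $[0,1]$.

STEP 3. *The interval $[1,\infty)$.*

With $\tilde\psi=\psi-\psi(1)$, we have for $t>1$
$$\psi^2\le\psi(1)^2\Big(1+\frac{tU'}b\Big)+\tilde\psi^2\Big(1+\frac b{tU'}\Big).$$
Integration by parts gives $\int_1^\infty tU'\omega=1+aA$. So Lemma 3.1 with $t_0=1$ yields
$$\int_1^\infty(\psi^2-\rho)\,\omega\le m_0\,\psi(1)^2,\qquad m_0=\frac{1+A}b.\tag{3.11}$$
By Step 1, $Rm_0\le2$.

STEP 4. *The interval $[0,1]$.*

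Let $\mathcal E=\int_0^1\rho\,\omega>0$. By (3.3) and the Cauchy–Schwarz inequality, $\psi(t)^2\le\mathcal E\int_0^tU''/\omega$ for $t\le1$. Fubini's theorem and (3.10) then give
$$\int_0^1\psi^2\omega+m_0\psi(1)^2\le\mathcal E\int_0^1\frac{U''(t)}{\omega(t)}\Big(m_0+\int_t^1\omega\Big)dt\le\mathcal E\sup_{0<t\le1}\frac{R\big(m_0+\int_t^1\omega\big)}{\omega(t)\Omega(t)}.$$

Write $z=t^{1/4}$. The numerator is at most $2+4(1-z)$. By Step 2, the denominator is at least $4e^{-2/3}z^{-2}$. The supremum is therefore at most
$$e^{2/3}\max_{0\le z\le1}z^2(3/2-z)=\tfrac12e^{2/3}<1.$$
Combining this with (3.11) completes the proof. □

The next lemma is a multidimensional counterpart of Ibragimov's (1956) theorem that convolution with a logconcave density preserves unimodality on the line.

LEMMA 3.7. *Let $q$ be a logconcave density on $\mathbb R^m$, taken to be zero outside the interior $O$ of its support. Let $0<a\le1/4$ and let $Y$ be any random vector. Then $p=\mathbb Eq(\cdot-T_aY)$ is bounded and lower semicontinuous, and each nonempty set $\{p>c\}$, $c>0$, is contractible.*

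PROOF: For $a<1/4$, $T_a$ has the law of $T_{1/4}$ times an independent Beta$(a,1/4-a)$ variable. Absorbing this factor into $Y$, we may assume $a=1/4$. We shall prove the following property.

(P) *Every compact subset of $\{p>c\}$ can be contracted to a point within $\{p>c\}$.*

For a nonempty open subset of $\mathbb R^m$, (P) gives path connectedness and the vanishing of all homotopy groups. Contractibility then follows from Whitehead's theorem.

First let $q=e^{-V}$ be regular, not necessarily normalized, with $\nabla^2V$ positive definite. Let $x$ be a critical point of $p$. The integral in (3.4) is strictly negative for $y\ne0$ by Lemmas 3.5 and 3.6. It is also strictly negative for $y=0$, since then $\psi=0$. Thus the Hessian of $p$ is negative definite at every critical point.

The function $p$ is positive and vanishes at infinity. So each forward trajectory of $\dot x=\nabla p(x)$ stays in a compact set and has a critical point as a limit point. Every critical point is asymptotically stable, so the trajectory converges to it. The basins of attraction are disjoint open sets covering $\mathbb R^m$. By connectedness there is only one, and its critical point $x^\star$ is the global maximum.

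The flow preserves $\{p>c\}$. It carries any compact subset of this set, in finite time, into a ball about $x^\star$ contained in $\{p>c\}$. This proves (P) in the regular case.

For general $q$, put
$$q_j=q\cdot\min\{1,\;j\operatorname{dist}(\cdot,O^c)\},$$
with $q_j=q$ if $O=\mathbb R^m$. The distance to $O^c$ is concave on $O$, so $q_j$ is logconcave. It is also continuous, vanishes at infinity, and increases to $q$. The corresponding functions $p_j$ are continuous and increase to $p$. Hence $p$ is lower semicontinuous, and $p\le\sup q$.

Let $L\subset\{p>c\}$ be compact. There are $j$ and $\delta>0$ with $p_j>c+2\delta$ on $L$. For small $\varepsilon$, the function
$$\tilde q(x)=(q_j*\phi_\varepsilon)(x)\,e^{-\varepsilon\|x\|^2}$$
satisfies $\sup|\tilde q-q_j|<\delta$, and it falls under the case already treated. The corresponding function $\tilde p$ satisfies
$$L\subset\{\tilde p>c+\delta\}\subset\{p_j>c\}\subset\{p>c\}.$$
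So (P) for $\tilde p$ contracts $L$ within $\{p>c\}$. □

**Proof of Theorem 3.2.** If $\beta_1=0$, use Theorem 3.1. Otherwise let $a$ be the mass of $\beta_1$.

By Theorem 3.1 and (2.3), $Z_{\beta_0}$ has a logconcave density $q(s,y)=e^{-s}G_0(s,y)$. Here $G_0$ is homogeneous of some degree $k_0\ge0$, positive on an open convex cone in $\{s>0\}$, and zero elsewhere. By (2.1), a density of $Z_\beta$ at $z=(s,y)$ is
$$p(z)=\mathbb E\,q(z-T_a\hat M_{\beta_1})=\frac{e^{-s}}{\Gamma(a)}\,\mathbb E\int_0^\infty t^{a-1}G_0(z-t\hat M_{\beta_1})\,dt.$$
Thus $e^sp$ vanishes for $s\le0$ and is homogeneous of degree $k=k_0+a>0$. So (2.3) holds at every point with $s>0$ for the density $f(x)=e\,\Gamma(\theta)\,p(1,x)$ of $M_\beta$. By Lemma 3.7, $f$ is bounded and lower semicontinuous.

Fix $c>0$ with $\{f>c\}$ nonempty, and put $c'=c\,k^ke^{-k}/\Gamma(\theta)$. The map $x\mapsto(k,kx)$ sends $\{f>c\}$ into $\{p>c'\}$. Since $s^ke^{-s}\le k^ke^{-k}$, the map $(s,y)\mapsto y/s$ sends $\{p>c'\}$ into $\{f>c\}$. Their composition is the identity on $\{f>c\}$. Hence $\{f>c\}$ is homeomorphic to a retract of $\{p>c'\}$. The latter set is contractible by Lemma 3.7, and so is any retract of it. □

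COROLLARY 3.2. *Let the data be i.i.d. from a nonsingular distribution $F_0$, let $O$ be the interior of the convex hull of its support, and let $\alpha$ be a shape measure. Almost surely, the following hold for all large $n$.*

(a) *If $\alpha$ has compact support in $O$, the posterior density is $1/(n+\alpha^\star-d-1)$-concave.*

(b) *If $\alpha(O^c)<1/4$, all high density credible sets are contractible. This covers every shape measure when $O=\mathbb R^d$.*

PROOF: The sample sequence is almost surely dense in the support of $F_0$. Each point of $O$ is interior to the hull of finitely many support points, and hence interior to some $K_n$. So every compact subset of $O$ is eventually contained in $K_n$. Apply Corollary 3.1(a) and Theorem 3.2. □

## 3.3 Singular data and extension to linear functionals

Suppose that the support of $\beta_n$ has an affine hull of dimension $r$, where $0<r<d$. Dirichlet means commute with affine maps, so we may identify this hull with $\mathbb R^r$. If $\alpha(K_n^c)=0$, Theorem 3.1 then gives a $1/(n+\alpha^\star-r-1)$-concave density with respect to $r$-dimensional Lebesgue measure.

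Now let $\varphi:\mathbb R^d\to\mathbb R^m$ be measurable with $\int\log(1+\|\varphi\|)\,d\alpha<\infty$. The posterior of $\int\varphi\,dF$ is $\Lambda_{\beta_n\varphi^{-1}}$. Both theorems therefore apply with the data $\varphi(X_i)$ and the shape measure $\alpha\varphi^{-1}$.

For example, let $\varphi$ take its values in a polytope with nonempty interior, as it does when each coordinate is truncated above and below. Once every vertex occurs among the $\varphi(X_i)$, the measure $\beta_n\varphi^{-1}$ is anchored. The posterior density is then $1/(n+\alpha^\star-m-1)$-concave under every Dirichlet prior.
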